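# When Does the Optimizer Change What My Neural Network Learns?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive optimizers are known to drive an overparameterized neural network (NN) to other minimizers than gradient descent (GD). We ask whether this changes the learned function in high dimension. We study wide NNs of any depth in the kernel regime, trained with small steps to zero squared loss on $N=d^\alpha$ random points of the sphere in $\mathbb R^d$. If $\alpha$ is not an integer, we prove that SGD, AdaGrad, RMSProp and Adam learn asymptotically the same function. It is the initial network plus the least-squares polynomial of degree $\lfloor\alpha\rfloor$ fitted to the initial residuals. This holds for arbitrary labels and every batch size, provided the damping constant is at least an arbitrarily small fixed fraction of its natural scale. For large-batch Adam on deep analytic NNs, every positive damping constant is allowed. The exact asymptotic test error and benign overfitting follow. The restriction on $\alpha$ is necessary: at every positive integer $\alpha$, Adam and GD can end at a constant distance from each other.

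**Keywords:** Overparameterization · Adaptive optimization · Implicit bias · High dimension

## 1 Introduction

An overparameterized NN can fit its training set in many ways, so its test error depends on which fit the optimizer selects. For GD on wide NNs this is well understood. GD selects the minimum-norm interpolator of the neural tangent kernel (NTK) [7,8], whose test error in high dimension is known exactly [11,12].

Nonnenmacher, Reeb and Steinwart [1] showed that adaptive methods select other minimizers. Assuming that the adaptive matrices are nearly constant in time, they derived a formula for the trained NN. It contains a modified kernel and a term that depends on the whole training path, and hence on the batch size. They closed by calling for a statistical analysis of the minimizers that adaptive methods find. The difficulty is that these minimizers have no known variational description, and that the adaptive matrices depend on the labels.

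We give such an analysis in the standard high-dimensional model, with no concentration assumption on the adaptive matrices. Our contributions are:

- We identify the function to which AdaGrad, RMSProp and Adam converge when $d^k\ll N\ll d^{k+1}$. Asymptotically it does not depend on the optimizer, the momentum or the batch size (Sect. 3).
- We trace this to a general fact about feature maps. Any fixed continuous coordinate-wise function of finitely many gradients, of at most linear growth, extends from the training set to test points in the same way as a GD step (Sect. 4).
- We show that the optimizer does change the learned function at $N=d^k$, for every $k\ge1$ (Sect. 5).

All proofs are in the appendix.

## 2 Background

**Data.** The inputs $X=(x_1,\dots,x_N)$ are drawn independently from the uniform distribution $\nu$ on the unit sphere $S^{d-1}$. The labels form a vector $Y\in\mathbb R^N$. We write $f(X)=(f(x_i))_i$, $|y|_N=\|y\|/\sqrt N$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

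Let $\mathcal P_k$ be the polynomials of degree at most $k$ on the sphere. Let $P_{\le k}$ and $P_{>k}$ project onto $\mathcal P_k$ and its orthogonal complement. The least-squares polynomial fit of $y\in\mathbb R^N$ is
$$\mathrm{LS}(y)=\arg\min_{p\in\mathcal P_k}\|p(X)-y\|.$$
Except in Sect. 5, we fix $k\ge0$ and $\iota>0$ and assume
$$d^{k+\iota}\le N\le d^{k+1-\iota}.\tag{1}$$

**Network.** The NN $f_\theta=h^L$ has $L\ge2$ layers, hidden width $m$ and scale $\sigma>0$:
$$h^1(x)=\sigma(W^1x+b^1),\qquad h^l(x)=\sigma\big(m^{-1/2}W^la(h^{l-1}(x))+b^l\big).$$
All parameters start as independent standard normals, and all are trained. The activation $a$ is Lipschitz, not affine, and continuously differentiable outside a finite set, on which $a'$ is given arbitrary fixed values. This includes ReLU. We write $f_t=f_{\theta_t}$.

**Optimizers.** At each step an independent uniform subset of $B$ training points is drawn. Let $g_t$ be the gradient of the mean of $\frac12(f_\theta(x_i)-Y_i)^2$ over this batch. The parameters form $2L$ blocks $W^l,b^l$. If parameter $j$ lies in a block of size $P_j$, put $\mu_j=1/(2LP_j)$. With the averaging weights $w^\beta_{ts}=\beta^{t-s}/\sum_{u=0}^t\beta^u$, the update is
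$$\theta_{t+1,j}=\theta_{t,j}-\eta\sqrt{\mu_j}\;\frac{\sum_{s\le t}w^{\beta_1}_{ts}g_{s,j}}{\epsilon\sqrt{\mu_j}+\big(\sum_{s\le t}w_{ts}g_{s,j}^2\big)^{1/2}}.\tag{2}$$
The weights $w_{ts}$ determine the method:

- $w_{ts}=0$ is SGD with momentum $\beta_1$ and step size $\eta/\epsilon$.
- $w_{ts}=\eta$ is AdaGrad [16] with learning rate $\sqrt\eta$ and damping $\epsilon/\sqrt\eta$.
- $w_{ts}=w^{\beta_2}_{ts}$ is Adam [17], and bias-corrected RMSProp if $\beta_1=0$.

The factors $\sqrt{\mu_j}$ scale the learning rate and damping per block so that every layer contributes at infinite width, in the spirit of [10].

**Features.** The $\mu_j$ define a probability measure $\hat\mu$ on the parameters. We regard $\phi^\theta(x)=(\mu_j^{-1/2}\partial_jf_\theta(x))_j$ as an element of $L^2(\hat\mu)$. As $m\to\infty$, $\phi^{\theta_0}$ converges in law to a feature map $\phi:S^{d-1}\to L^2(\Omega,\mu)$ on a probability space (App. C). It has two properties:

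- **(H1)** $\langle\phi(x),\phi(x')\rangle=\kappa(x\cdot x')$, where $\kappa(t)=\sum_j\kappa_jt^j$ does not depend on $d$, $\kappa(1)<\infty$, all $\kappa_j\ge0$, and $\kappa_0,\dots,\kappa_{k+1}>0$.
- **(H2)** $\iint\phi^4\,d\mu\,d\nu$ is bounded uniformly in $d$.

Here $\kappa$ is the NTK. With $K=(\kappa(x_i\cdot x_{i'}))_{i,i'}$, the GD minimizer at infinite width is [7,8]
$$f^{\rm GD}(x)=f_0(x)+\sum_i\kappa(x\cdot x_i)\big[K^{-1}(Y-f_0(X))\big]_i.$$

Constants $c,C>0$ do not depend on $d$. The terms "with high probability" (w.h.p.), $o_P$ and $O_P$ refer to $d\to\infty$. Unmarked norms are Euclidean, operator or $L^2(\mu)$ norms, and $\|\cdot\|_q$ is the $\ell^q$ or $L^q(\mu)$ norm.

## 3 Impact of adaptive and stochastic optimization

**Theorem 1.** *Fix $L,a,\sigma,k$ and $\iota,\rho,\delta,R_0>0$. There is $d_0$ such that the following holds for all $d\ge d_0$, all $N$ satisfying (1), all $1\le B\le N$ and all $\beta_1\in[0,1)$. Let the labels satisfy $|Y|_N\le R_0$; they may depend on $X$ and $\theta_0$. Train with one of these methods:*

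*(a) SGD;*

*(b) AdaGrad with $\epsilon\ge\rho N/B$;*

*(c) Adam with $\epsilon\ge\rho/\sqrt B$;*

*(d) Adam with any $\epsilon>0$, provided $B\ge\rho N$, $L\ge3$ and $a$ is real analytic.*

*For Adam, $\beta_2\in[0,1)$ is arbitrary if $B=N$ and sufficiently close to $1$ otherwise.*

*Then for all sufficiently small $\eta$ and all sufficiently large $m$, with probability at least $1-\delta$, the parameters converge to a point of zero training error and*
$$\big\|f_\infty-f_0-\mathrm{LS}\big(Y-f_0(X)\big)\big\|_\nu\le\delta,\qquad\|f_\infty-f^{\rm GD}\|_\nu\le\delta.$$

The probability is over the inputs, the initialization and the batches. The thresholds for $\beta_2$, $\eta$ and $m$ are chosen in this order and may depend on everything before them.

To interpret (b) and (c), measure the square root in (2) in units of $\sqrt{\mu_j}$. While noisy labels are being memorized, its natural size is $N/B$ for AdaGrad and $B^{-1/2}$ for Adam. Since $\rho$ is arbitrary, $\epsilon$ may be any fixed fraction of this size, so the optimizer need not be close to SGD. Case (d) covers activations such as tanh and GELU, and it includes arbitrarily sharp approximations of sign descent.

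**Corollary 1.** *In Thm. 1, take instead $Y_i=f^*(x_i)+\varepsilon_i$, with $\|f^*\|_\nu\le R_0$ and independent centered noise of variance at most $R_0^2$. Then, in the same sense,*
$$\|f_\infty-P_{\le k}f^*-P_{>k}f_0\|_\nu\le\delta.$$

Thus the test error $\|f_\infty-f^*\|_\nu$ is asymptotically $\|P_{>k}(f^*-f_0)\|_\nu$ for all these optimizers. Of the three effects studied in [1], only that of the initialization survives.

Since the labels may depend on $\theta_0$, the result also applies to the centered model $f_\theta-f_0$, which learns $P_{\le k}f^*$. For $f^*\in\mathcal P_k$ this model interpolates the noise and is still consistent.

## 4 Impact of a single update

A displacement $U\in L^2(\mu)$ of the parameters changes the linearized NN by $f_U(x)=\langle\phi(x),U\rangle$. We compare this change with the polynomial fit of its training values:
$$\mathcal EU=f_U-\mathrm{LS}(f_U(X)).$$
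W.h.p. $\|\mathcal EU\|_\nu\le C\|U\|/\sqrt N$ for all $U$ (Lemma 1). Fitting noisy labels takes a displacement of order $\sqrt N$, so this bound allows an error of order one. We must improve it for the updates that optimizers actually make.

Every mini-batch gradient lies in $\mathcal F=\mathrm{span}\{\phi(x_1),\dots,\phi(x_N)\}$. A coordinate-wise optimizer applies a function to such gradients at each point of $\Omega$.

**Theorem 2.** *Let $\phi$ be any feature map satisfying (H1) and (H2), and assume (1). Let $F:\mathbb R^n\to\mathbb R$ be continuous with at most linear growth. Then*
$$\sup_{g_1,\dots,g_n\in\mathcal F,\ \|g_s\|\le1}\sqrt N\,\big\|\mathcal E\,F(g_1,\dots,g_n)\big\|_\nu=o_P(1).$$

The theorem assumes no Gaussianity or independence of the features. The supremum lets the gradients depend on the data in any way.

The proof in App. B rests on a count. The possible updates form a family with only $O(N)$ degrees of freedom. When $N\ll d^{k+1}$, this is too few to correlate with the high-degree features of many fresh points. As a result, the high-degree part of an update acts on most training points through their own gradient coefficients, with one common set of factors. When $N\gg d^k$, these coefficient vectors are almost orthogonal to all low-degree polynomials, so $\mathrm{LS}$ does not see them.

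The denominator in (2) involves unboundedly many gradients, and a sampling argument handles this. For $z\in\mathbb R^N$ and a positive semidefinite $N\times N$ matrix $M$, put
$$g_z=\sum_iz_i\phi(x_i),\qquad v_M=\sum_{i,i'}M_{ii'}\phi(x_i)\phi(x_{i'}),$$
with products taken pointwise on $\Omega$.

**Corollary 2.** *Under the assumptions of Thm. 2, for every fixed $T$,*
$$\sup\Big\{\sqrt N\,\Big\|\mathcal E\frac{g}{1+\sqrt{v_M}}\Big\|_\nu:\ g\in\mathcal F,\ \|g\|\le1,\ M\succeq0,\ \int v_M\,d\mu\le T^2\Big\}=o_P(1).$$

To deduce Thm. 1, we show that $\mathcal E$ of the mean update is a vanishing fraction of the decrease in the residual norm that this update causes. These decreases sum to at most the initial residual norm, however long training takes.

## 5 Impact of the sample size

Condition (1) excludes integer exponents. Each positive integer is a true exception. Write $x^{(j)}$ for the coordinates of $x$.

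**Theorem 3.** *Fix $L,a,\sigma$, an integer $k\ge1$ and $\delta>0$. Let $N=d^k$ and $Y=f^*(X)$, where $f^*$ is the multiple of $x^{(1)}\cdots x^{(k)}$ with $\|f^*\|_\nu=1$. Train with full-batch Adam, any $\beta_1,\beta_2\in[0,1)$ and $\epsilon=d^{1/4}/\sqrt N$.*

*There is $c>0$ such that for all large $d$, all sufficiently small $\eta$ and all sufficiently large $m$, with probability at least $1-\delta$, training converges to zero error and*
$$\|f_\infty-f^{\rm GD}\|_\nu\ge c.$$

These hyperparameters satisfy Thm. 1(c), so the failure is due to the sample size. At $N=d^k$, learning $f^*$ and memorizing its training values require displacements of the same order. GD does a constant share of the learning through the first-layer weights attached to the $k$ relevant coordinates. Adam caps the speed of these few weights, which shifts the balance between learning and memorizing.

## 6 Related work

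The closest work is [1], discussed above. Examples in which adaptive methods generalize worse than GD appear in [2,5], on specially structured data. Gunasekar et al. [3] show that the implicit bias of several non-Euclidean methods depends on hyperparameters. For classification losses there are margin characterizations, see [6]. For regression, Ghane et al. [4] bound the parameter distance between the limits of GD and of Adam-like methods by a multiple of the GD displacement. Such a bound does not determine the test error in our setting (Sect. 4). Yang and Littwin [10] derive infinite-width dynamics of adaptive optimizers for a fixed number of steps.

Ghorbani et al. [11] proved that kernel regression learns $P_{\le k}f^*$ under (1); see [12,13] for extensions and [14] for integer exponents. Case (a) of Thm. 1 is essentially known from these works, and we use their split into low and high degrees. Their analysis starts from a closed formula for the estimator, which adaptive methods lack.

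Barzilai and Shamir [15] prove benign overfitting for minimum-$\ell_p$-norm interpolation by showing that its dual problem is nearly Euclidean. That phenomenon is related to Thm. 2. Their results concern norm minimizers for features with independent coordinates. Ours concern the optimizers' own limits for the strongly dependent features of a deep NN.

The Taylor expansion in App. B follows the leave-one-out pattern of Lindeberg and Stein, and Cor. 2 uses Maurey's sampling idea. The auxiliary sequence in App. D is a standard device for momentum methods. Choosing $\beta_2$ close to one after fixing the problem follows [18].

## 7 Discussion

In the model studied here, the optimizers of Thm. 1 learn the same function whenever the sample size lies strictly between two consecutive powers of the dimension. At the powers themselves they can differ. Thm. 1 is a statement about functions and does not assert that the parameters agree.

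The results are asymptotic, and we have not quantified the thresholds for $d$, $\beta_2$, $\eta$ or $m$. Arbitrarily small damping remains open outside case (d), in particular for AdaGrad and for small-batch Adam. We do not treat feature learning, large steps or anisotropic inputs, so the gaps observed on images in [1] are consistent with our theorems. Our results suggest looking for the cause of such gaps in these effects, or in components of the target that the sample only just resolves.

---

# Supplementary Material

## A Kernel matrices on the sphere

Assume (H1), (H2) and $N\le d^{k+1-\iota}$. Let $d_j\asymp d^j$ be the dimension of the spherical harmonics of degree $j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. We use these standard facts [11,19]:

- $d_j$ is nondecreasing in $j$, $|Q_j|\le1$, and $d_jQ_j(x\cdot x')$ is the kernel of the projector onto degree $j$.
- $t^j$ is a convex combination of $Q_0,\dots,Q_j$, in which the weight of $Q_j$ tends to $1$ as $d\to\infty$.
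- $\|p\|_{L^q(\nu)}\le C_{k,q}\|p\|_\nu$ for $p\in\mathcal P_k$ and $q<\infty$.
- For fixed $j$ and $N\le d^{j-\iota}$, $\|(Q_j(x_i\cdot x_{i'}))_{i,i'}-I\|=o_P(1)$ [11, Prop. 3].

Thus $\kappa=\sum_j\xi_jQ_j$ with $\xi_j\ge0$, $\sum_j\xi_j=\kappa(1)$, and $\xi_j\ge c$ for $j\le k+1$. The eigenvalue of $\kappa$ on degree $j$ is $\xi_j/d_j$.

Split $\phi=\phi^\le+\psi$ by applying $P_{\le k}$ and $P_{>k}$ in the variable $x$. The two parts are orthogonal in $L^2(\mu)$, with kernels $\sum_{j\le k}\xi_jQ_j$ and $\sum_{j>k}\xi_jQ_j$. Accordingly $K=K^\le+K^>$. Put
$$\psi_i=\psi(x_i),\qquad\Psi U=(\langle\psi_i,U\rangle)_{i\le N},\qquad\xi=\sum_{j>k}\xi_j,\qquad\gamma^2=\frac{N\kappa(1)}{d_{k+1}}\to0.$$
The eigenvalue bound gives the first inequality below. The third fact, applied at each point of $\Omega$, gives the second:
$$N\int\langle\psi(x),U\rangle^2d\nu\le\gamma^2\|U\|^2,\qquad\iint\psi^4\,d\mu\,d\nu\le C.\tag{3}$$
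Let $\Pi$ be the orthogonal projector in $\mathbb R^N$ onto $\{p(X):p\in\mathcal P_k\}$.

**Lemma 1.** *(a) $\|K^>-\xi I\|=o_P(1)$. Hence w.h.p. $K\succeq cI$ and $\|\Psi\|\le C$, and the matrices of any two kernels satisfying (H1) dominate each other up to constants.*

*If (1) holds, then w.h.p., for all $z,u\in\mathbb R^N$ and $U\in L^2(\mu)$:*

*(b) $\|\Pi z\|\le Cd^{-\iota/2}\|g_z\|$, and $\sqrt N\|\mathcal EU\|_\nu\le\gamma\|U\|+2\|\Pi\Psi U\|\le C\|U\|$.*

*(c) $\|\Pi u\|\le2TN^{-1/2}\|u\|_1+C\|u\|/T$ for any fixed $T>0$, with $C$ independent of $T$.*

**Proof.** (a) The degrees $k<j<2k+2$ are covered by the fourth fact. The off-diagonal part of the higher degrees has expected squared Frobenius norm at most $N^2\kappa(1)^2/d_{2k+2}\to0$. To compare two kernels, compare $K^\le$ degree by degree and $K^>$ with $I$.

(b) The vector of orthonormal harmonics of degree at most $k$ has identity covariance and constant squared length $O(d^k)$. The matrix Chernoff bound [20] gives
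$$|p(X)|_N=(1+o_P(1))\|p\|_\nu\quad\text{uniformly over }p\in\mathcal P_k.\tag{4}$$
Therefore $K^\le\succeq cNd^{-k}\Pi$, which is the first claim. For the second, write $\mathcal EU=P_{>k}f_U-\mathrm{LS}(\Psi U)$ and use (3) and (4).

(c) Let $p\in\mathcal P_k$ have norm one. By symmetrization and contraction [21], the empirical mean of $\min(p^2,T^2)$ is within $O_P(T\sqrt{d^k/N})$ of its expectation, uniformly in $p$. This expectation is at least $1-C/T^2$, by the fourth moment bound. With (4) we get $\frac1N\sum_i(|p(x_i)|-T)_+^2\le C/T^2$ w.h.p. Now use $\|\Pi u\|\le2N^{-1/2}\sup_p\langle p(X),u\rangle$ and truncate $p$ at $\pm T$. ∎

## B Proof of Thm. 2 and Cor. 2

### B.1 Two lemmas

**Lemma 2.** *For each fixed nonempty $I\subseteq\{1,\dots,N\}$ there is a random variable $Z_I$ with $\mathbb EZ_I^4\le C$ such that, for all $U$,*
$$|I|^{-1/2}\sum_{i\in I}|\langle\psi_i,U\rangle|\le Z_I\big(\|U\|_{4/3}+\gamma\|U\|\big).$$

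**Proof.** Let $Z_I$ be the supremum of the left side over $\|U\|_{4/3}+\gamma\|U\|\le1$. For each such $U$ the left side has mean at most $1$, by (3). Apply symmetrization and contraction [21, Lemma 6.3, Thm. 4.12], and then Hölder's inequality on $\Omega$. With independent signs $\varepsilon_i$,
$$(\mathbb EZ_I^4)^{1/4}\le1+4\Big(\mathbb E\Big\||I|^{-1/2}\sum_{i\in I}\varepsilon_i\psi_i\Big\|_4^4\Big)^{1/4}\le1+4\Big(3\iint\psi^4\Big)^{1/4}.\qquad∎$$

We also need an approximation remark. Let $H:\mathbb R^n\to\mathbb R$ be continuous with linear growth. For $G\in L^2(\mu)^n$ we have $\int|G|^{4/3}1_{|G|>T}\,d\mu\le T^{-2/3}\|G\|^2$. So, given $R,\delta>0$, there is $H_1\in C_c^\infty$, independent of $d$, with
$$\|H(G)-H_1(G)\|_{4/3}\le\delta\quad\text{whenever }\|G\|\le R.\tag{5}$$
We can take $|H_1|\le1+|H|$. In particular $G\mapsto H(G)$ is uniformly continuous from this ball to $L^{4/3}$, with a modulus independent of $d$.

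For $S\subseteq\{1,\dots,N\}$, let $\mathcal F_S$ be the span of all $\phi^\le(x)$, $x\in S^{d-1}$, and all $\psi_i$, $i\notin S$. Under (1) it has dimension at most $2N$ for large $d$. It is independent of $(x_i)_{i\in S}$. Put $\overline{\psi^2}=\int\psi(x)^2d\nu(x)$, a function on $\Omega$ with $\|\overline{\psi^2}\|\le C$.

**Lemma 3.** *Assume (1). Fix $R>0$, a continuous $H$ with linear growth, and a bounded Lipschitz $V$, both on $\mathbb R^n$. Uniformly over all $S$ and all $G\in\mathcal F_S^n$ with $\|G\|\le R$,*
$$\frac1{\sqrt N}\sum_{i\in S}|\langle\psi_i,H(G)\rangle|=o_P(1),\qquad\frac1N\sum_{i\in S}\big\langle\psi_i^2-\overline{\psi^2},V(G)\big\rangle^2=o_P(1).$$

**Proof.** Fix $\delta\in(0,1)$. Call $x$ *bad for $G$* if
$$|\langle\psi(x),H(G)\rangle|>\delta/\sqrt N\quad\text{or}\quad|\langle\psi(x)^2-\overline{\psi^2},V(G)\rangle|>\delta.$$
We first show that the bad set has measure at most some $p_d\to0$, uniformly in $G$. For the first condition this is Chebyshev's inequality and (3). For the second, $Q_j\le1$ gives
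$$\|\psi(x)-\psi(x')\|^2\le2\big(\kappa(1)-\kappa(x\cdot x')\big).$$
Also $\|\psi(x)\|^2\le\kappa(1)$. So $x\mapsto\langle\psi(x)^2,V(G)\rangle$ is bounded and has a modulus of continuity independent of $d$ and $G$. By Lévy's concentration inequality on the sphere, it concentrates around its mean.

For each $S$, choose a net of the ball of radius $R$ in $\mathcal F_S^n$, using only $(x_i)_{i\notin S}$. Make it fine enough that passing to the nearest net point changes $H(G)$ by at most $\delta$ in $L^{4/3}$, and $V(G)$ by at most $\delta$ in $L^2$. It can be taken to have at most $e^{C_\delta N}$ points.

For a given $S$ and net point, the conditional probability that at least $\delta N$ points of $S$ are bad is at most $2^Np_d^{\delta N}$. Since
$$2^N\cdot e^{C_\delta N}\cdot2^Np_d^{\delta N}\to0,$$
w.h.p. this happens for no $S$ and no net point.

At a net point, the first sum in the lemma is then at most $\delta+\sqrt\delta\,\|\Psi H(G)\|\le C\sqrt\delta$. The second is at most $C\delta$. Passing to a general $G$ adds $O_P(\delta+\gamma)$ to the first sum, by Lemma 2. It adds $O_P(\delta)$ to the square root of the second, since $\frac1N\sum_i\|\psi_i\|_4^4=O_P(1)$. Let $\delta\to0$. ∎

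### B.2 Proof of Thm. 2

First let $F\in C_c^\infty$. Write $G=(g_1,\dots,g_n)=\sum_iz_i\phi(x_i)$ with $z_i\in\mathbb R^n$. By Lemma 1(a), $\sum_i|z_i|^2\le C$. Put $\alpha=\langle\overline{\psi^2},\nabla F(G)\rangle\in\mathbb R^n$, so that $|\alpha|\le C$. We claim that, uniformly in $G$,
$$\frac1{\sqrt N}\sum_i\big|\langle\psi_i,F(G)\rangle-\alpha\cdot z_i\big|=o_P(1).\tag{6}$$

Split the indices into $J$ fixed groups $I_1,\dots,I_J$ of size at most $2N/J$. Put
$$\Delta_j=\sum_{i\in I_j}z_i\psi_i,\qquad G_j=G-\Delta_j\in\mathcal F_{I_j}^n.$$
Then $\sum_j\|\Delta_j\|^2\le C$. By Taylor's theorem,
$$F(G)=F(G_j)+\nabla F(G_j)\cdot\Delta_j+E_j,\qquad|E_j|\le C\min(|\Delta_j|,|\Delta_j|^2).$$
Take arbitrary numbers $|c_i|\le N^{-1/2}$ and insert this expansion into $\sum_{i\in I_j}c_i\langle\psi_i,F(G)\rangle$. There are four contributions.

*Constant term.* It is $o_P(1)$ by Lemma 3.

*Off-diagonal linear term.* This is $\sum_{i\ne i'\in I_j}c_i\langle\psi_i,\nabla F(G_j)\cdot z_{i'}\psi_{i'}\rangle$. It equals four times the average, over all $S\subseteq I_j$, of
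$$\sum_{i\in S}c_i\Big\langle\psi_i,\ \nabla F(G_j)\cdot\sum_{i'\in I_j\setminus S}z_{i'}\psi_{i'}\Big\rangle.$$
Both $G_j$ and the inner sum lie in $\mathcal F_S^n$ and have bounded norm. Lemma 3 with $H(u,u')=\nabla F(u)\cdot u'$ shows that the term is $o_P(1)$.

*Diagonal linear term.* By the second part of Lemma 3 and Cauchy–Schwarz, it equals
$$\sum_{i\in I_j}c_i\,\langle\overline{\psi^2},\nabla F(G_j)\rangle\cdot z_i+o_P(1).$$
Replacing $G_j$ by $G$ here costs at most $C\|\Delta_j\|J^{-1/2}(\sum_{i\in I_j}|z_i|^2)^{1/2}$. These costs sum over $j$ to at most $CJ^{-1/2}$.

*Remainder.* We have $\|E_j\|\le C$. Also $|E_j|\le C|\Delta_j|^{3/2}$, so $\|E_j\|_{4/3}\le C\|\Delta_j\|^{3/2}$. By Lemma 2 and Hölder's inequality, the remainders of all groups total at most
$$CJ^{-1/2}\sum_jZ_{I_j}\big(\|\Delta_j\|^{3/2}+\gamma\big)\le CJ^{-1/2}\Big(\sum_jZ_{I_j}^4\Big)^{1/4}+o_P(1).$$
The first term on the right has expectation at most $CJ^{-1/4}$.

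All bounds are uniform in $G$ and $(c_i)$. Letting $d\to\infty$ and then $J\to\infty$ proves (6).

The vector $\Psi F(G)-(\alpha\cdot z_i)_i$ has bounded Euclidean norm. By (6) and Lemma 1(c), its image under $\Pi$ is $o_P(1)$. By Lemma 1(b), so is the image of $(\alpha\cdot z_i)_i$. Hence $\|\Pi\Psi F(G)\|=o_P(1)$.

For general $F$, take $F_1$ as in (5). Lemmas 1(c) and 2 give
$$\|\Pi\Psi(F(G)-F_1(G))\|\le T\,O_P(\delta+\gamma)+C/T.$$
This is small if $T$ is large and then $\delta$ is small. Lemma 1(b) finishes the proof. ∎

### B.3 Proof of Cor. 2

Draw $z_1,\dots,z_n$ independently from $\mathcal N(0,M)$ and put $\tilde v=\frac1n\sum_sg_{z_s}^2$. At each point of $\Omega$, $\tilde v$ has the law of $v_M\chi_n^2/n$. Where $v_M>0$,
$$\Big|\frac1{1+\sqrt{\tilde v}}-\frac1{1+\sqrt{v_M}}\Big|\le\Big|\frac{\tilde v}{v_M}-1\Big|,$$
and the right side has second moment $2/n$. By Markov's inequality, some draw satisfies both
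$$\int\tilde v\,d\mu\le3T^2,\qquad\Big\|\frac g{1+\sqrt{\tilde v}}-\frac g{1+\sqrt{v_M}}\Big\|^2\le\frac6n.$$
Apply Thm. 2 to $F(u_0,u)=u_0/(1+\sqrt3\,T|u|)$, with arguments $g$ and $g_{z_s}/(\sqrt{3n}\,T)$. By Lemma 1(b), the supremum in the corollary is at most $o_P(1)+C/\sqrt n$. Let $n\to\infty$. ∎

## C The features of a wide NN

Define the backpropagated vectors by
$$q^{L-1}=\sigma(W^L)^T,\qquad\zeta^l=a'(h^l)\odot q^l,\qquad q^{l-1}=\sigma m^{-1/2}(W^l)^T\zeta^l.$$
For $1\le l<L$, let $\bar h^l$ and $\bar q^l$ be independent centered Gaussian fields on the sphere. Their covariances $\Sigma^l$ and $\Gamma^l$ are functions of $t=x\cdot x'$:
$$\Sigma^1=\sigma^2(1+t),\qquad\Sigma^{l+1}=\sigma^2\big(1+\mathbb E\,a(\bar h^l(x))a(\bar h^l(x'))\big),$$
$$\Gamma^{L-1}=\sigma^2,\qquad\Gamma^{l-1}=\sigma^2\,\Gamma^l\,\mathbb E\,a'(\bar h^l(x))a'(\bar h^l(x')).$$

The Master Theorem of [9] applies because our nonlinearities are polynomially bounded and the output weights are independent and centered. For finitely many inputs, it states that at initialization the average over neurons of any polynomially bounded function of the coordinates of the $h^l,q^l$ converges almost surely, as $m\to\infty$, to its expectation under these fields.

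Let $(\Omega,\mu)$ carry these fields, a uniformly chosen block, and a uniform index $j\le d$. Put $\bar\zeta^l=a'(\bar h^l)\bar q^l$ and $\bar\zeta^L=1$. Define $\phi(x)$ as $\sigma\sqrt{2L}$ times
$$\bar\zeta^l(x)\ \text{ on }b^l,\qquad\bar\zeta^l(x)\,a(\bar h^{l-1}(x))\ \text{ on }W^l\ (l\ge2),\qquad\sqrt d\,x^{(j)}\bar\zeta^1(x)\ \text{ on }W^1.$$
By the chain rule and the Master Theorem, the law of $\phi^{\theta_0}$ under $\hat\mu$ at finitely many inputs converges, with all moments, to that of $\phi$. All moments of $\phi$ under $\mu\otimes\nu$ are bounded in $d$, so (H2) holds.

If $\chi$ has normalized Hermite coefficients $\hat\chi_n$ with respect to the law of $\bar h^l(x)$, Mehler's formula gives
$$\mathbb E\,\chi(\bar h^l(x))\chi(\bar h^l(x'))=\sum_n\hat\chi_n^2\big(\Sigma^l(t)/\Sigma^l(1)\big)^n.\tag{7}$$
Neither $a$ nor $a'$ is almost everywhere a polynomial, so both have infinitely many nonzero coefficients. By induction, every $\Sigma^l$ has nonnegative Taylor coefficients, with positive constant and linear terms. Hence (7) has only positive Taylor coefficients for $\chi\in\{a,a'\}$.

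It follows that each block has a dot-product kernel with nonnegative coefficients. Those of the block $W^L$ are all positive, so (H1) holds. Those of the block $W^1$ are positive in every degree $\ge1$.

**Lemma 4.** *If $N\le d^{k+1-\iota}$, then w.h.p. $\|g\|_1\ge c\|g\|$ for all $g\in\mathcal F$.*

**Proof.** Choose $n\ge k+1$ such that the Hermite term of degree $n$ of $a(\bar h^{L-1}(x))$ is nonzero. Let $\phi^\circ$ be this term of $\phi$ on the block $W^L$, and zero elsewhere. Its kernel satisfies (H1), by (7).

For $g=g_z$ put $g^\circ=\sum_iz_i\phi^\circ(x_i)$. Lemma 1(a) gives $\|g^\circ\|\ge c\|g\|$. Gaussian hypercontractivity [22] gives $\|g^\circ\|_4\le C\|g^\circ\|$. Hermite terms of different degrees are orthogonal, so
$$\|g^\circ\|^2=\langle g,g^\circ\rangle\le C\|g\|_{4/3}\|g^\circ\|\le C\|g\|_1^{1/2}\|g\|^{1/2}\|g^\circ\|.\qquad∎$$

The next lemma is needed only for Thm. 1(d). Let $\Omega'$ be the complement of the block $b^L$.

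**Lemma 5.** *Let $L\ge3$, let $a$ be real analytic, and assume (1). For every $\delta>0$ there is $\tau\in(0,\delta)$ such that w.h.p. $\mu(\Omega'\cap\{|g_z|\le\tau\})\le\delta$ for all unit vectors $z$.*

**Proof.** On each block of $\Omega'$ we can write $\phi(x_i)=u_i\chi(G_i)$, with a Gaussian vector $G$ independent of $u$. Take

- $G=\bar q^1(X)$ and $\chi=\mathrm{id}$ in layer $1$;
- $G=\bar h^l(X)$ and $\chi=a'$ in layers $2\le l<L$;
- $G=\bar h^{L-1}(X)$ and $\chi=a$ on $W^L$.

Since $L\ge3$, the covariance function of $G$ satisfies (H1) in each case. By Lemma 1(a), w.h.p. we can write $G=G'+cG''$, with $G''$ standard normal and independent of $(G',u)$.

Call $i$ *good* if $|u_i|\ge1/T$ and $|G'_i|\le T$. For large $T\geq 1$, each $i$ is good with probability at least $1-\delta/4$. On the block $W^1$ this uses that, w.h.p., every $\sqrt d\,x_i$ has only a small fraction of coordinates near zero. That follows from the Gaussian representation of $\nu$, Hoeffding's inequality and a union bound. By Markov's inequality, $\sum_{i\text{ good}}z_i^2\ge\frac12$ with probability at least $1-\delta/2$.

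Condition on such $(G',u)$. Then $g_z$ is a sum of independent terms. Write $\mathcal Q(Z,s)=\sup_y\mathbb P(|Z-y|\le s)$. As $\chi$ is analytic and nonconstant, its level sets are null, so
$$\varpi(s):=\sup_{|y|\le T}\mathcal Q\big(\chi(y+cG''_1),s\big)\to0\quad\text{as }s\to0.$$
If some good $i$ has $|z_i|\ge\sqrt\tau$, then $\mathcal Q(g_z,\tau)\le\varpi(T\sqrt\tau)$.

Otherwise use the Kolmogorov–Rogozin inequality [23]. For independent $Z_i$ and $0<s_i\le s$, it states that
$$\mathcal Q\Big(\sum_iZ_i,s\Big)\le Cs\Big(\sum_is_i^2\big(1-\mathcal Q(Z_i,s_i)\big)\Big)^{-1/2}.$$
Fix $s_0\le1$ with $\varpi(s_0)\le\frac12$. Apply the inequality to the nonzero good terms, with $s_i=s_0|z_i|/T$ and $s=\sqrt\tau$. This gives $\mathcal Q(g_z,\tau)\le CT\sqrt\tau/s_0$. Both bounds are below $\delta/2$ for small $\tau$. ∎

## D Linearization for adaptive mini-batch training

Let $r_t=f_t(X)-Y$. Let $S_t$ be the diagonal matrix with entries $1/B$ on the batch at time $t$ and $0$ elsewhere. Put
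$$z_t=S_tr_t,\qquad\hat z_t=\sum_{s\le t}w^{\beta_1}_{ts}z_s,\qquad M_t=\sum_{s\le t}w_{ts}z_sz_s^T,\qquad\Xi_t=\mathbb E[z_tz_t^T\mid\text{past}].$$
Let $\bar M_t$ be $0$ for SGD, $\eta\sum_{s\le t}\Xi_s$ for AdaGrad, and $\Xi_t$ for Adam. We define the mean update $U_t$ and its progress $\pi_t$ from the actual residuals and the limiting features:
$$\bar g_t=g_{r_t/N},\qquad A_t^2=\int v_{\bar M_t}\,d\mu,\qquad U_t=\frac{\bar g_t}{\epsilon+\sqrt{v_{\bar M_t}}},\qquad\pi_t=\frac{\langle U_t,\bar g_t\rangle}{|r_t|_N}.$$
If $r_t=0$, then $U_t=0$ and we set $\pi_t=0$.

Suppose $K\succeq cI$ and the conclusion of Lemma 4 holds. Cauchy–Schwarz gives $\|\bar g_t\|_1^2\le\langle U_t,\bar g_t\rangle(\epsilon+A_t)$. Therefore
$$\Lambda_t:=\frac{\sqrt N\|\bar g_t\|}{|r_t|_N}\ge c,\qquad\sqrt N\,\pi_t\ge c\,\Lambda_t\frac{\|\bar g_t\|}{\epsilon+A_t}.\tag{8}$$
Jensen's inequality and the variance of a sample mean give
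$$v_{\Xi_t}\ge\bar g_t^2,\qquad\int v_{\Xi_t}\,d\mu\le\|\bar g_t\|^2+\frac{\kappa(1)|r_t|_N^2}B\le C\frac NB\|\bar g_t\|^2.\tag{9}$$

For the rest of this section fix $d$, such an $X$, and $B,\epsilon,\beta_1,R$. We write $\bar o(1)$ for quantities that tend to zero in probability as $m\to\infty$, then $\eta\to0$, and then, for Adam with $B<N$, $\beta_2\to1$. Constants $\bar C$ may depend on the fixed quantities, but not on $m,\eta,\beta_2$. Let $\mathcal H$ be the $L^2$ space of $\nu+\frac1N\sum_i\delta_{x_i}$.

**Proposition 1.** *For AdaGrad, assume $\epsilon\ge\rho N/B$. On the event $|r_0|_N\le R$, outside an event of vanishing probability, the parameters converge to a point of zero training error and $|r_t|_N\le2R$ for all $t$. For AdaGrad, also $A_t\le T_0\epsilon$ for all $t$, with $T_0$ independent of $d$. Uniformly in $s\le t\le\infty$,*
$$|r_t|_N+\eta\sum_{s\le u<t}\pi_u\le|r_s|_N+\bar o(1),\tag{10}$$
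$$\Big\|f_t-f_0+\eta\sum_{u<t}f_{U_u}\Big\|_{\mathcal H}=\bar o(1).\tag{11}$$

**Proof.** *Step 1: stability of the features.* With probability tending to one, all initial weight matrices and hidden bias vectors have norm $O(\sqrt m)$. Consider a fixed ball $\|\theta-\theta_0\|\le R_2$ and large $m$. Induction over the layers shows that $\|\nabla_\theta f_\theta(x)\|$ is bounded there, uniformly in $x$, by a constant independent of $R_2$. It also shows that each vector $h^l(x)$ moves by $O(1)$. So all but $O(\sqrt m)$ of its coordinates move by at most $m^{-1/4}$.

Now $a'$ is bounded and continuous off a finite set. The empirical law of $(h^l,q^l)$ converges with all moments to a nondegenerate Gaussian law. Hence $(a'(h^l_\theta)-a'(h^l_{\theta_0}))\odot q^l_{\theta_0}$ has norm $\bar o(1)\sqrt m$, uniformly on the ball. Backward induction gives the same for $\zeta^l_\theta-\zeta^l_{\theta_0}$. Thus, for each $x$,
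$$\sup_{\|\theta-\theta_0\|\le R_2}\|\phi^\theta(x)-\phi^{\theta_0}(x)\|_{L^2(\hat\mu)}=\bar o(1).\tag{12}$$

*Step 2: a stopping time.* Let $t^*$ be the first time at which one of the following fails:
$$|r_t|_N\le2R,\qquad\eta\sum_{s\le t}|r_s|_N\le R_1,\qquad A_t\le T_0\epsilon\ \text{ (AdaGrad only)}.$$
We choose $T_0$ in Step 6. Before $t^*$, $A_t$ has a bound independent of $R_1$. So (8) gives $\pi_t\ge\lambda|r_t|_N$ for a constant $\lambda>0$, and we set $R_1=2R/\lambda$.

Put $\varrho_t=\sum_sw^{\beta_1}_{ts}|r_s|_N$. For $t<t^*$ we have $\varrho_t\le2R$ and $\operatorname{tr}M_t\le\bar C$, and
$$\eta\sum_{t<t^*}\varrho_t\le R_1/(1-\beta_1).$$
By induction and Step 1, $\|\theta_{t+1}-\theta_t\|\le\bar C\eta\varrho_t$, and the iterates up to $t^*$ stay in a fixed ball. Call a sequence $(e_t)$ *negligible* if $\eta\sum_{t<t^*}\|e_t\|=\bar o(1)$.

*Step 3: infinite width.* Define $\mathcal K_M:\mathbb R^N\to\mathcal H$ by $\mathcal K_Mz=f_U$ with $U=g_z/(\epsilon+\sqrt{v_M})$. Pointwise on $\Omega$, $|\sqrt{v_M}-\sqrt{v_{M'}}|\le\|M-M'\|^{1/2}|\phi(X)|$. Hence
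$$\|\mathcal K_M\|\le\bar C,\qquad\|\mathcal K_M-\mathcal K_{M'}\|\le\bar C\|M-M'\|^{1/2}.$$

Integrate the gradient along the segment from $\theta_t$ to $\theta_{t+1}$, on which the chain rule holds almost everywhere. If $\tilde\phi$ is the average of $\phi^\theta$ over this segment, then
$$f_{t+1}(x)-f_t(x)=-\eta\int\tilde\phi(x)\,\frac{\sum_sw^{\beta_1}_{ts}\,z_s\cdot\phi^{\theta_s}(X)}{\epsilon+\big(\sum_sw_{ts}(z_s\cdot\phi^{\theta_s}(X))^2\big)^{1/2}}\,d\hat\mu.$$
By (12), replacing the features outside the denominator by $\phi^{\theta_0}$ changes the integral by $\bar o(1)\varrho_t$. Replacing them in the square root changes that root by $\bar o(1)\sqrt{\operatorname{tr}M_t}$ in $L^2(\hat\mu)$. This again changes the integral by $\bar o(1)\varrho_t$, because $\phi^{\theta_0}$ has bounded fourth moments.

What remains is the finite-width version of $\mathcal K_{M_t}\hat z_t$. That version of $\mathcal K_M$ converges at $x$ for each $M$ and is equicontinuous in $M$, so it converges uniformly on bounded sets. All errors are also at most $\bar C\varrho_t$ for every $x$. Dominated convergence in $x$ therefore gives
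$$f_{t+1}=f_t-\eta\,\mathcal K_{M_t}\hat z_t+\eta e_t,\qquad(e_t)\text{ negligible in }\mathcal H.\tag{13}$$

*Step 4: replacing $M_t$ by $\bar M_t$.* For AdaGrad, $M_t-\bar M_t$ is a martingale. Its variance up to $t^*$ is at most $\bar C\eta^2\,\mathbb E\sum_{s<t^*}|r_s|_N^4\le\bar C\eta$. By Doob's inequality it is $\bar o(1)$ uniformly in $t<t^*$.

For Adam, write
$$M_t-\Xi_t=\sum_sw_{ts}(z_sz_s^T-\Xi_s)+\Big(\sum_sw_{ts}\Xi_s-\Xi_t\Big).$$
The first part vanishes if $B=N$. In general it is a sum of martingale differences, and $w_{ts}\le\beta_2^{t-s}(1-\beta_2+\frac1{s+1})$. So $\eta$ times the expected sum of its squared norms over $t<t^*$ is at most $\bar C(1-\beta_2)+\bar C\eta/(1-\beta_2)$.

The second part is bounded. Its norm is also at most $\sum_{u<t}\beta_2^{t-u}\|\Xi_{u+1}-\Xi_u\|$, where $\|\Xi_{u+1}-\Xi_u\|\le\bar C\eta\varrho_u$. So its norms sum to at most $\bar C/(1-\beta_2)$. Altogether,
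$$\eta\sum_{t<t^*}\|M_t-\bar M_t\|^2=\bar o(1).$$
Now use $y^{1/2}\le\tau+y^2/\tau^3$, valid for all $y\ge0$ and $\tau>0$. It follows that (13) holds, for all the methods, with $\mathcal K_t:=\mathcal K_{\bar M_t}$ in place of $\mathcal K_{M_t}$.

*Step 5: momentum and batch noise.* With $c_t=\sum_{u=1}^t\beta_1^u$ and $\hat z_{-1}=0$, we have $z_t-\hat z_t=c_t(\hat z_t-\hat z_{t-1})$. Put $\tilde f_t=f_t-\eta c_t\mathcal K_t\hat z_{t-1}$. Since $\|\bar M_{t+1}-\bar M_t\|\le\bar C\eta$,
$$\|c_{t+1}\mathcal K_{t+1}-c_t\mathcal K_t\|\le\bar C(\beta_1^{t+1}+\sqrt\eta).$$
Consequently
$$\tilde f_{t+1}=\tilde f_t-\eta\,\mathcal K_tS_tr_t+\eta e'_t\tag{14}$$
with $(e'_t)$ negligible. The difference $\tilde f_t-f_t$ is negligible, and it is uniformly $O(\eta)$.

The conditional mean of $\mathcal K_tS_tr_t$ is $f_{U_t}$. The deviations from this mean, multiplied by $\eta$, sum to a martingale of variance at most $\bar C\eta$ up to $t^*$. Doob's inequality gives (11) for $t\le t^*$.

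Next let $\tilde r_t=\tilde f_t(X)-Y$, and let $H_t$ be the matrix of $z\mapsto(\mathcal K_tz)(X)$. In (14) we may replace $r_t$ by $\tilde r_t$ at negligible cost. The inequality $\|u+y\|\le\|u\|+\langle u,y\rangle/\|u\|+\|y\|^2/(2\|u\|)$ then gives
$$|\tilde r_{t+1}|_N\le|\tilde r_t|_N-\eta\frac{\tilde r_t^TH_tS_t\tilde r_t}{N|\tilde r_t|_N}+\bar C\eta^2|\tilde r_t|_N+\eta|e''_t|_N$$
with $(e''_t)$ negligible. The fraction, read as $0$ at the origin, is Lipschitz in $\tilde r_t$. So we may replace $\tilde r_t$ by $r_t$ in it, and its conditional mean is then $\pi_t$. Summing and using Doob's inequality again proves (10) for $t\le t^*$.

*Step 6: the stopping time is infinite.* Suppose $t^*<\infty$. By (10),
$$|r_{t^*}|_N\le R+\bar o(1),\qquad\eta\sum_{s\le t^*}|r_s|_N\le R/\lambda+\bar o(1).$$
For AdaGrad, (8) gives $\|\bar g_s\|^2\le C(\epsilon+A_s)|r_s|_N\pi_s$. With (9) and (10),
$$A_{t^*}^2\le C\frac NB\,\eta\sum_{s\le t^*}\|\bar g_s\|^2\le\frac{CR^2}\rho(1+T_0)\epsilon^2+\bar o(1).$$
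Choose $T_0$ with $CR^2(1+T_0)/\rho\le T_0^2/2$. Then, with probability tending to one, none of the three conditions fails at $t^*$. So $t^*=\infty$. Hence $\sum_t\varrho_t<\infty$, the parameters converge, and $r_t\to0$. ∎

## E Proof of Thm. 1 and Cor. 1

**Proof of Thm. 1.** Since $\mathbb Ef_0(x)^2\le C$, there is $R$ such that $|r_0|_N\le R$ with probability at least $1-\delta/2$. We claim that for every $\delta'>0$, w.h.p. over $X$, every state allowed by Prop. 1 satisfies
$$\|\mathcal EU_t\|_\nu\le\delta'\pi_t.\tag{15}$$
We drop the index $t$. Let $T\ge1$ be a constant.

*The case $A\le T\epsilon$.* Cor. 2 gives $\sqrt N\|\mathcal EU\|_\nu=o_P(1)\|\bar g\|/\epsilon$, and (8) gives (15). This settles methods (a) and (b).

It remains to treat Adam when $A>T\epsilon$. Here $|U|\le1$ by (9), so $\sqrt N\|\mathcal EU\|_\nu\le C$.

*Method (c).* For large $T$,
$$\kappa(1)|r|_N^2/B\le4\kappa(1)R^2\epsilon^2/\rho^2\le A^2/2.$$
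By (9), $\|\bar g\|\ge A/\sqrt2\ge T\rho/\sqrt{2N}$. Then (8) gives $\sqrt N\pi\ge c\Lambda\ge cT\rho/(3R)$. So (15) holds once $T$ is large enough.

*Method (d).* Take $T=1$. By (9), $A\le C\|\bar g\|/\sqrt\rho$, so $\sqrt N\pi\ge c\sqrt\rho\,\Lambda$. This proves (15) if $\Lambda$ exceeds a large constant $\Lambda_0$.

Otherwise $z=r/N$ satisfies $\|z\|\ge\|\bar g\|/\Lambda_0$. Let $U'$ be $U$ with $\epsilon$ replaced by $\epsilon+\tau^2\|z\|$. For fixed $\tau$, Cor. 2 gives $\sqrt N\|\mathcal EU'\|_\nu=o_P(1)$. Also $|U-U'|\le\min(1,\tau^2\|z\|/|\bar g|)$, so
$$\|(U-U')1_{\Omega'}\|^2\le\tau^2+\mu\big(\Omega'\cap\{|\bar g|\le\tau\|z\|\}\big).$$
By Lemma 5, this is as small as we wish for a suitable $\tau$. The block $b^L$ produces only constant functions, on which $\mathcal E$ vanishes. By Lemma 1(b), $\sqrt N\|\mathcal EU\|_\nu$ is therefore as small as we wish, while $\sqrt N\pi\ge c\sqrt\rho$. This proves (15).

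Now apply the bounded linear map $f\mapsto f-\mathrm{LS}(f(X))$ to (11) with $t=\infty$. Since $f_\infty(X)=Y$, (15) and (10) give
$$\|f_\infty-f_0-\mathrm{LS}(Y-f_0(X))\|_\nu\le\delta'\eta\sum_t\pi_t+\bar o(1)\le\delta'R+\bar o(1).$$
The $\bar o(1)$ bounds hold for each admissible $X$, uniformly in the labels. By dominated convergence they also hold jointly over $X$.

Finally, $f^{\rm GD}-f_0=f_g$ for some $g\in\mathcal F$ with $\|g\|^2=r_0^TK^{-1}r_0\le CNR^2$. Thm. 2 with $F(u)=u$ gives $\|f^{\rm GD}-f_0-\mathrm{LS}(Y-f_0(X))\|_\nu=o_P(1)$. Take $\delta'=\delta/(2R)$. ∎

**Proof of Cor. 1.** We have $|Y|_N=O_P(1)$, so Thm. 1 applies with a larger bound on the labels. The function $u=f^*-f_0$ is independent of $X$ and of the noise, and
$$\mathrm{LS}(Y-f_0(X))-P_{\le k}u=\mathrm{LS}(y),\qquad y=(P_{>k}u)(X)+\varepsilon.$$
Let $\mathsf Y(x)$ be the vector of orthonormal harmonics of degree at most $k$. By (4), w.h.p. $\|\mathrm{LS}(y)\|_\nu\le2\|\frac1N\sum_iy_i\mathsf Y(x_i)\|$. Given $u$, the summands are independent and centered. So the squared norm of their average has expectation at most $C(\|u\|_\nu^2+R_0^2)d^k/N=o_P(1)$. ∎

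## F Proof of Thm. 3

Lemma 1(a), Lemma 4 and Prop. 1 apply with $N=d^k$. We construct a linear functional that is almost zero on Adam's displacement but not on GD's.

Put $V=\int f^*(x)\phi(x)\,d\nu(x)$. Write $V=V_1+V_2$, where $V_1$ is the restriction to the block $W^1$. Each part of $\phi$ has a dot-product kernel, and $f^*$ is a harmonic of degree $k$. So for $s=1,2$,
$$\langle V_s,\phi(x)\rangle=\lambda_sf^*(x),\qquad\|V_s\|^2=\lambda_s\asymp1/N,$$
where the lower bounds come from App. C. Define
$$\ell(f)=\langle f,f^*\rangle_\nu-\frac{\lambda_2}\xi\sum_iY_i\,(P_{>k}f)(x_i),\qquad\tilde V=\sqrt N\Big(V_2-\frac{\lambda_2}\xi\sum_iY_i\psi_i\Big).$$
Then $\ell$ is bounded on $\mathcal H$, and $\ell(f_U)=\langle V_1,U\rangle+N^{-1/2}\langle\tilde V,U\rangle$. We need three facts.

*(i) $\|V_1\|_1\le C(dN)^{-1/2}$.* Given the index $j$, $V_1$ is a constant times $\int u_j\bar\zeta^1d\nu$, where $u_j=\sqrt d\,x^{(j)}f^*$ has bounded norm. For $j>k$, $u_j$ is a harmonic of degree $k+1$, so the conditional second moment is $O(d^{-k-1})$. For $j\le k$, $u_j$ has no component of degree below $k-1$, so it is $O(d^{-k+1})$. Average the square roots over $j$.

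*(ii) $|\langle\tilde V,g\rangle|=o_P(1)\|g\|$ uniformly on $\mathcal F$.* Indeed $\langle\tilde V,g_z\rangle=\sqrt N\lambda_2Y^T(I-K^>/\xi)z$, and Lemma 1(a) applies.

*(iii) For every $\tau>0$, $\tilde V$ is the sum of a part with $L^4$ norm $O_P(1)$ and a part with $L^2$ norm at most $C\tau$.* At each point of $\Omega$ the terms $Y_i\psi_i$ are independent and centered. The eighth moments of $f^*$ and $\psi$ are bounded, so $\mathbb E\|N^{-1/2}\sum_iY_i\psi_i\|_4^4\le C$.

On each block other than $W^1$, $\phi(x)$ is a fixed function of at most three Gaussian fields at $x$. Approximate it within $\tau$ in $L^2$ by a polynomial in these fields. The error has a dot-product kernel of trace at most $\tau^2$, so it contributes at most $\tau/\sqrt{d_k}$ to $V_2$ in norm. The polynomial contributes a Wiener chaos of bounded order, whose $L^4$ norm is $O(N^{-1/2})$ by hypercontractivity [22]. This proves (iii).

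*Adam.* Choose $R$ such that $|r_0|_N\le R$ with probability close to one. For full batches, $U=\bar g/(\epsilon+|\bar g|)$ and $A=\|\bar g\|$. Put $y=\|\bar g\|/(\epsilon+\|\bar g\|)$. Then $\|U\|\le2y$, and (8) gives $\sqrt N\pi\ge c\Lambda y$. Hence, in every state,
$$|\ell(f_U)|\le O_P(1)\,\pi/\Lambda.\tag{16}$$

Fix $\Lambda_0$ and $\delta'>0$. Suppose $\Lambda\le\Lambda_0$ and $\delta'\le|r|_N\le2R$. Then $y\asymp\|\bar g\|/\epsilon\asymp d^{-1/4}$. Since $|U|\le1$, fact (i) gives
$$\sqrt N|\langle V_1,U\rangle|\le Cd^{-1/2}=o(y).$$
The function $U-\bar g/\epsilon$ has $L^2$ norm at most $\|\bar g\|/\epsilon$ and $L^{4/3}$ norm at most $(\|\bar g\|/\epsilon)^{3/2}$. Facts (ii) and (iii) therefore give $\langle\tilde V,U\rangle=o_P(y)$. So $|\ell(f_U)|=o_P(1)\pi$, uniformly over these states.

Use (16) for the states with $\Lambda>\Lambda_0$, and for all states from the first time that $|r_t|_N<\delta'$ onwards. By (10) and (11),
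$$|\ell(f_\infty-f_0)|\le O_P(R/\Lambda_0+\delta')+o_P(1)+\bar o(1).$$
As $\Lambda_0$ and $\delta'$ are arbitrary, $\ell(f_\infty-f_0)$ tends to zero in probability.

*GD.* We have $f^{\rm GD}-f_0=f_{g_z}$ with $z=K^{-1}(Y-f_0(X))$ and $\|g_z\|=O_P(\sqrt N)$. By (ii),
$$\ell(f^{\rm GD}-f_0)=\lambda_1Y^TK^{-1}Y-\lambda_1Y^TK^{-1}f_0(X)+o_P(1).$$
As $m\to\infty$, $f_0(X)$ becomes centered Gaussian. Its covariance is the kernel matrix of the last layer, which is at most $K$. The second term thus has limiting conditional variance at most $\lambda_1^2Y^TK^{-1}Y=O_P(1/N)$.

For the first term, $Y^TK^{-1}Y\ge\|Y\|^4/(Y^TKY)$. Here $\|Y\|^2/N\to1$ in probability, and
$$\mathbb E\,Y^TKY\le N\kappa(1)+N^2(\lambda_1+\lambda_2)\le CN.$$
So, with probability at least $1-\delta/3$, $\ell(f^{\rm GD}-f_0)$ exceeds a positive constant.

*Conclusion.* The difference $\Delta=f^{\rm GD}-f_\infty$ vanishes on $X$. Therefore
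$$\ell(\Delta)=\langle\Delta,f^*\rangle_\nu+\frac{\lambda_2}\xi\sum_iY_i\,(P_{\le k}\Delta)(x_i).$$
The functional $p\mapsto\frac1N\sum_iY_ip(x_i)$ on $\mathcal P_k$ has expected squared norm at most $1+\dim\mathcal P_k/N\le C$. Hence $|\ell(\Delta)|\le O_P(1)\|\Delta\|_\nu$. Since $\ell(\Delta)$ is bounded below, $\|\Delta\|_\nu\ge c$ with probability at least $1-\delta$. ∎
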